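# Sharp and Stable Moment Methods for Piecewise Linear Regression via Kink Hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many moments are needed to detect a difference of max-affine (DoMA) functions. Two suffice for a single max-affine function, but the moments of two maxima can cancel. We prove that under Gaussian covariates, a continuous piecewise linear function with kinks on $N$ hyperplanes reveals its whole index subspace in moments of order at most $N+1$. This order is sharp. The recovery is Hölder stable with constants depending only on $N$, with no assumption of separation, balance or linear independence. For DoMA functions with $k$ pieces per maximum, Hölder stability holds at order $\mathcal O(k^3\log k)$ under every log-concave covariate distribution. Consequently, a spectral method learns any DoMA function of fixed order in polynomial time from $\tilde{\mathcal O}(d^{(N+1)/2})\,\mathrm{poly}(1/\epsilon)$ noisy Gaussian samples. This covers ReLU networks of fixed size, with biases and of any depth. The exponent of $d$ matches the correlational query lower bound.

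## 1 Introduction

Non-convex regression algorithms are often initialized from correlations between the target and low-degree polynomials of the covariates. For max-affine regression, the moments
$$m_1=\mathbb E[yx],\qquad M_2=\mathbb E[y(xx^\top-I)]$$
locate the span of the slopes [2]. Kanj and Lee [1] use the same two moments to initialize regression with a difference of max-affine functions, and conjecture that the guarantee carries over.

Convexity is what prevents $M_2$ from vanishing in the max-affine case. Once a second maximum is subtracted, moments can cancel. This raises our question: *is there an order, depending only on the size of the model, at which the moment method always works, and works stably?*

Even finiteness is not obvious. Gaussian integrals over polyhedra are transcendental in the parameters, and the cells can be arbitrarily thin. Under the general covariate assumptions of [1], no finite order works (Proposition 5.2). We show that the answer is yes for Gaussian covariates, and that stability extends to all log-concave covariates.

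**Table 1.** Guarantees without non-degeneracy assumptions. The third and fourth rows hold the model size fixed.

| Function class | Covariates | Moment order | Cost of accuracy $\epsilon$ | Reference |
|---|---|---|---|---|
| Lipschitz | Gaussian | $\mathcal O(\epsilon^{-2})$ | $d^{\mathcal O(1/\epsilon^2)}$ | Hermite regression |
| Sum of $N$ ReLUs, no biases | Gaussian | $\mathcal O(N)$ | $(dN/\epsilon)^{\mathcal O(N)}$ | [7] |
| Deep ReLU, no biases or noise | Gaussian | filters the target | $\mathrm{poly}(d)\,2^{\mathrm{poly}(1/\epsilon)}$ | [9] |
| DoMA, $N$ kink hyperplanes | Gaussian | $N+1$, sharp | $\mathrm{poly}(d/\epsilon)$ | **This paper** |
| DoMA of order $k$ | Log-concave | $\mathcal O(k^3\log k)$ | stability only | **This paper** |

### 1.1 Connection to Sign Changes

On the line, a nonzero step function with $N$ jumps has at most $N$ sign changes. A polynomial of degree at most $N$ therefore matches its sign and correlates with it. This argument fails in the plane, where no polynomial matches even the sign of $\max(x_1,x_2)$. We show that its conclusion nevertheless holds in every dimension, with the same degree $N$.

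### 1.2 Relevant Work

The closest results concern signed sums of ReLUs without biases under Gaussian covariates. Chen et al. [5], Chen and Narayanan [6], and Diakonikolas and Kane [7] learn these from moments whose order does not depend on the accuracy. Their proofs use the fact that each moment is a weighted sum of tensor powers of the weight vectors. A maximum of three affine functions generally has no such formula. Biases were treated in [8] under linear independence conditions.

For deep networks without biases, the method of [9] is exponential in $1/\epsilon$, although its dependence on $d$ is better than ours. Polynomial-time algorithms are now known for two convex models, max-affine regression [3] and positive ReLU networks [4]. Cancellation of low-order moments underlies the correlational lower bounds in [10, 11]. Inverse moment problems have been solved for polytopes [12], univariate piecewise functions [13], and algebraic domains [14].

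Several of our tools adapt earlier ideas.

- The recursion in Appendix A.2 is of the kind used by Aomoto [15] for Gaussian hypergeometric integrals.
- The low-rank argument in Appendix A.3 is modelled on variance bounds for orthogonal polynomial ensembles [16].
- Dimension reduction by a low-degree gradient matrix appears in [7, 17].

### 1.3 Contributions

We determine the exact worst-case moment order of a DoMA function in terms of the numbers of kink hyperplanes of its two parts. We prove dimension-free Hölder stability, at the sharp order $N+1$ for Gaussian covariates and at a polynomial order for log-concave covariates. These results give a learning algorithm that needs no initial estimate. To our knowledge, it is the first with cost polynomial in both $d$ and $1/\epsilon$ for all piecewise linear functions of fixed size.

One gap remains. In terms of the number $k$ of pieces alone, we only locate the worst-case Gaussian order between $2k-1$ and $k^2-k+1$.

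### 1.4 Notation

The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For functions, $\|\cdot\|_s$ is the $L^s$ norm under the covariate distribution. The $L^2$ projection onto polynomials of degree at most $m$ is $\Pi_m$. The standard Gaussian density is $\varphi$. Constants $C,c>0$ may change between occurrences and depend only on their subscripts, if any.

## 2 Problem Statement

We observe independent copies of $(x,y)$, where
$$y=f(x)+z,\qquad f=g-h,\qquad g=\max_{j\le k_1}g_j,\qquad h=\max_{l\le k_2}h_l .$$
Here $g_j(x)=\langle\beta_j,[x;1]\rangle$ and $h_l(x)=\langle\alpha_l,[x;1]\rangle$. The noise $z$ is centered and independent of $x\in\mathbb R^d$. Put
$$k=\max(k_1,k_2),\qquad d_0=\min(d,\,k_1+k_2-1).$$
The slopes of all differences of two affine pieces span a subspace of dimension at most $d_0$. It contains the *index subspace* $\mathcal V(f)$, the span of the gradients of $f$.

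A continuous function *has at most $N$ kink hyperplanes* if it is affine on each chamber of an arrangement of $N$ hyperplanes. Write $N_1$ and $N_2$ for these counts for $g$ and $h$. Then $f$ has at most $N_1+N_2$ kink hyperplanes, and $N_i\le\binom{k_i}2$.

For Gaussian covariates, let $\psi_\omega$ denote the orthonormal Hermite polynomials. Let $W$ be the matrix with columns
$$\mathbb E\big[y\,(x\psi_\omega(x)-\nabla\psi_\omega(x))\big]=\mathbb E[\psi_\omega\nabla f],\qquad |\omega|\le m .$$
The proxy matrix $G_m=WW^\top$ uses the moments of orders $1,\dots,m+1$. For example, $G_1=m_1m_1^\top+M_2^2$. By Parseval's identity,
$$v^\top G_mv=\|\Pi_m\partial_vf\|_2^2. \tag{1}$$

The *information exponent* [18] of a nonconstant $f$ is the least $m$ for which $\Pi_mf$ is nonconstant. Equivalently, it is the least $m$ with $G_{m-1}\ne0$. We seek its largest possible value, and lower bounds on (1) that are uniform over the parameters.

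## 3 Higher-Order Spectral Algorithm

The algorithm estimates $G_m$ from two independent batches and then searches the estimated subspace.

**Algorithm 1.** The input is three batches of $n$ samples, the orders $(k_1,k_2)$, a degree $m\ge1$, and an accuracy $\epsilon$.

1. Form the empirical versions $\hat W_1$ and $\hat W_2$ of $W$ from the first two batches.
2. Let the columns of $\hat V$ be the top $d_0$ eigenvectors of $\hat G=\frac12(\hat W_1\hat W_2^\top+\hat W_2\hat W_1^\top)$.
3. List all DoMA functions of $\hat V^\top x$ of order $(k_1,k_2)$ with coefficients in $\frac{\epsilon}{32k}\mathbb Z\cap[-4k,4k]$.
4. Return the listed function $\hat f$ with the least squared loss on the third batch.

## 4 Theoretical Analysis

We begin with Gaussian covariates.

**Theorem 4.1.** *Let $x\sim\mathrm{Normal}(0,I_d)$.*

*(a) If $f$ is continuous with at most $N$ kink hyperplanes, then the range of $G_N$ is $\mathcal V(f)$.*

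*(b) If $f$ is also $1$-Lipschitz, then every unit vector $v$ satisfies*
$$\|\partial_vf\|_2\le C_N\,(v^\top G_Nv)^{c_N}.$$

*(c) Consider the nonconstant DoMA functions whose parts have at most $N_1$ and $N_2$ kink hyperplanes. In every dimension, their largest information exponent is exactly*
$$\min\{N_1+N_2+1,\ 2N_1+2,\ 2N_2+2\}.$$

Appendix A.1 gives the proof. We note four consequences.

1. Part (c) shows that the moment order $N+1$ used in (a) and (b) cannot be lowered for any $N$.
2. The simpler of the two maxima bounds the order, however complicated the other is. The case $N_2=0$ gives the order two of max-affine regression.
3. For order $(k,k)$, the largest information exponent lies between $2k-1$ and $k^2-k+1$. It equals $2k-1$ when $d=1$. It is $\Theta(k)$ when $d=2$, since planarity gives $N_i\le3k$.
4. Two continuous functions with at most $N$ kink hyperplanes each are equal if their moments of orders $0,\dots,2N+1$ agree.

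Parts (a) and (b) follow from a statement about arbitrary functions of $N$ halfspaces.

**Lemma 4.2.** *Let $u:\mathbb R^d\to[-1,1]$ be constant on each chamber of an arrangement of $N$ hyperplanes. Under Gaussian covariates,*
$$\|u\|_2\le C_N\|\Pi_Nu\|_2^{c_N}.$$

The hyperplanes may be nearly parallel, nearly concurrent, or far from the origin. Our exponent $c_N$ is doubly exponentially small in $N$. The next theorem gives a much better exponent at a higher order, and it does not use Stein's identity.

**Definition 4.3.** Let $e,F\ge1$. A function has *complexity $(e,F)$* if it equals $f_0(Bx)$ for a linear map $B$ onto $\mathbb R^e$, and there are finitely many convex sets $\mathcal K_j$ and open polyhedra $\mathcal P_j$ in $\mathbb R^e$ such that:

- $\mathcal K_j\subset\mathcal P_j\subset\{f_0>0\}$, and the $\mathcal K_j$ cover $\{f_0>0\}$ up to a null set;
- $\log f_0$ is concave on each $\mathcal K_j$;
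- the $\mathcal P_j$ are defined by at most $F$ affine inequalities in total.

A DoMA function has complexity $(d_0,k_1k_2)$. To see this, take
$$\mathcal P_j=\{g_j>h_l\text{ for all }l\},\qquad \mathcal K_j=\mathcal P_j\cap\{g_j=g\},$$
and note that $f=g_j-h$ is positive and concave on $\mathcal K_j$.

Each derivative $\partial_vf$ is constant on at most $k_1k_2$ polyhedral cells, each defined by fewer than $2k$ inequalities. It therefore has complexity $(d_0,2k^3)$.

**Theorem 4.4.** *Let $x$ have any log-concave density, and let $f\in L^2$ have complexity $(e,F)$. If $m\ge CeF\log(2eF)$, then*
$$\|\Pi_mf\|_2\ \ge\ t\left(\frac{\mathbb P(|f(x)|\ge t)}{Cm}\right)^{m+1}\qquad\text{for all }t>0. \tag{2}$$
*In particular, if $\|f\|_4\le1$, then*
$$\|f\|_2\le Cm\,\|\Pi_mf\|_2^{1/(4m+5)}. \tag{3}$$
*For a DoMA function, both bounds hold once $m\ge Cd_0k_1k_2\log(2k)$.*

The proof is in Appendix A.3. For fixed $e$, the step functions in Appendix A.1 show that the order is optimal in $F$ up to the logarithm.

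The difference of two DoMA functions has order at most $(k^2,k^2)$ and depends on at most $4k$ directions. Hence moments of order $\mathcal O(k^5\log k)$ stably identify a DoMA function under any given log-concave distribution.

**Corollary 4.5.** *Let $x\sim\mathrm{Normal}(0,I_d)$, let $z$ be $\sigma$-sub-Gaussian, and suppose that $\|\beta_j\|,\|\alpha_l\|\le1$. Let $\epsilon\in(0,1/2)$ and $n\ge3$. Algorithm 1 returns $\hat f$ with $\|\hat f-f\|_2\le\epsilon$ with probability at least $0.9$ in each of the following cases.*

*(i) The degree is $m=N$, where $1\le N\le k^2$ bounds the number of kink hyperplanes of $f$, and*
$$n\ge C_k(1+\sigma^2)\,d^{(N+1)/2}\,\epsilon^{-C_k}\log^{N+4}n .$$

*(ii) The degree is $m=\lceil Ck^4\log(2k)\rceil$, and*
$$n\ge(1+\sigma^2)\,(dk\,\epsilon^{-1}\log n)^{Cm}.$$

*In both cases the number of arithmetic operations is polynomial in $n$.*

Appendix A.5 contains the proof.

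For a single-index model with information exponent $s$, learning with polynomially many correlational queries requires tolerance $\tilde{\mathcal O}(d^{-s/4})$ [11]. Under the usual identification of tolerance with $n^{-1/2}$, this corresponds to $d^{s/2}$ samples. The extremal functions in Theorem 4.1(c) are single-index with $s=N+1$, so case (i) matches this bound. The lower bound does not apply to methods that transform the target nonlinearly.

## 5 Limits of Spectral Initialization

The local theory in [1] is stated for a parameter class $\Theta(\kappa,\pi_{\min},r)$ with $r>1/2$. Within each maximum, the slopes are $\kappa$-separated and every cell has probability at least $\pi_{\min}$. When $k_1=k_2=k$, the class also requires that a cell of either maximum shares at most a fraction $k^{-r}$ of its probability with any cell of the other. These conditions do not prevent cancellation.

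**Proposition 5.1.** *Let $b\ge4$ be a power of two, and let $k=2b$ and $d\ge b$. Let $H$ be the orthogonal Sylvester–Hadamard matrix of size $b$, and let $\bar x=(x_1,\dots,x_b)$. Under Gaussian covariates, the nonconstant function*
$$f(x)=\max_i|\bar x_i|-\max_i|(H\bar x)_i|$$
*has parameters in $\Theta(\sqrt2,\,1/k,\,1-\log2/\log k)$, and its Hermite moments of orders one to three vanish.*

Thus the population matrix $m_1m_1^\top+M_2$ behind the conjecture in [1] can be zero for a perfectly balanced model with $r$ arbitrarily close to one.

The covariates in [1] are only required to be centered, isotropic, sub-Gaussian and anti-concentrated. These properties cannot replace log-concavity in Theorem 4.4.

**Proposition 5.2.** *For every $m$, there are a distribution on $\mathbb R^2$ and a nonconstant max-affine function $f$ with two pieces such that $\Pi_mf=0$. The distribution has a positive density, is centered, isotropic and sub-Gaussian, and has uniformly bounded marginal densities.*

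The distributional constants here may depend on $m$. Both propositions are proved in Appendix A.6.

## 6 Tropical Consequences

When the intercepts vanish, a max-affine function is the support function of its Newton polytope. Its kink hyperplanes are orthogonal to the edges of that polytope. By polar coordinates, Theorem 4.1(c) therefore has a geometric form: a polytope with $N$ edge directions is determined, among all polytopes, by the spherical harmonic coefficients of its support function up to degree $2N+2$.

DoMA functions are closed under linear combinations, and $\mathrm{ReLU}(g-h)=\max(g,h)-h$. Consider a network with $S$ neurons whose weight and bias vectors have norm at most one. By induction, it computes a DoMA function whose orders and parameter norms are bounded in terms of $S$. After rescaling, Corollary 4.5 learns it in time $\mathrm{poly}(d/\epsilon)$ for fixed $S$ and $\sigma$, whatever its depth.

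## 7 Conclusion

The moments of two maxima can cancel, but only up to an order set by their kink hyperplanes. Near-cancellation up to that order forces the function to be nearly constant. This gives a global polynomial-time method for DoMA regression of fixed order. It remains open whether the worst-case order grows linearly or quadratically in $k$ when $d\ge3$, and whether Theorem 4.4 can be made algorithmic for non-Gaussian covariates.

## A Technical Appendices

Theorem 4.1 rests on Lemma 4.2, which uses Theorem 4.4. The proof of Theorem 4.4 is independent of both.

### A.1 Proof of Theorem 4.1

For (b), apply Lemma 4.2 to $u=\partial_vf$ and use (1). After rescaling $f$, part (b) shows that
$$\ker G_N=\{v:\partial_vf=0\text{ a.e.}\}=\mathcal V(f)^\perp.$$
This proves (a).

**Upper bound in (c).** Part (a) gives the bound $N_1+N_2+1$.

Now suppose that $\Pi_{2N_1+2}f$ is constant. Let $Q$ be a product of affine functions defining the kink hyperplanes of $g$. We have $\Delta(Q^2\varphi)=p\varphi$ for a polynomial $p$ of mean zero and degree at most $2N_1+2$. With distributional Laplacians,
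$$0=\mathbb E[fp]=\int Q^2\varphi\,d(\Delta g)-\int Q^2\varphi\,d(\Delta h).$$

The first integral vanishes because $\Delta g$ is supported on $\{Q=0\}$. The measure $\Delta h$ is a positive combination of surface measures on the walls between the cells of $h$. Hence all these walls lie in $\{Q=0\}$. So $f$ has at most $N_1$ kink hyperplanes, and (a) shows that it is constant. Exchanging $g$ and $h$ gives the remaining bound.

**Lower bound in (c).** Put $N=\min\{N_1+N_2,\,2N_1+1,\,2N_2+1\}$. The case $N=0$ is trivial. The step functions on $\mathbb R$ with jumps in $\{1,\dots,N\}$ form a space of dimension $N+1$. Some nonzero $u$ in this space is therefore orthogonal to all polynomials of degree less than $N$.

If $u$ had fewer than $N$ sign changes, such a polynomial would match its sign and correlate with it. So the values of $u$ alternate in sign, and its jumps do too. After replacing $u$ by $-u$ if necessary, at most $N_1$ jumps are upward and at most $N_2$ are downward.

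Then $f(x)=\int_0^{x_1}u$ is a nonconstant DoMA function of order $(N_1+1,N_2+1)$ with the required kink counts. It has $G_{N-1}=0$, so its information exponent is at least $N+1$. ∎

### A.2 Proof of Lemma 4.2

We may assume that $N\ge1$ and that the hyperplanes are distinct. Projecting onto the span of their normals, we may also assume that $d\le N$. In this proof, all constants depend on $N$ only.

Write the hyperplanes as $\{\ell_i=0\}$, where
$$\ell_i(x)=\langle a_i,x\rangle+b_i,\qquad \|a_i\|^2+b_i^2=1 .$$
For $S\subset\{1,\dots,N\}$ and a polynomial $p$, put
$$Q_S=\prod_{i\notin S}\ell_i,\qquad Q=Q_\emptyset,\qquad I(S,p)=\mathbb E[u\,Q_S\,p].$$

On each chamber, $uQ$ either vanishes or has constant sign and log-concave absolute value. It therefore has complexity $(d,N2^N)$. Fix $m=m(N)$ large enough for Theorem 4.4 to apply to it.

It suffices to show that $\|u\|_2\le C\delta^c$ whenever $\|\Pi_Nu\|_2\le\delta$ and $0<\delta<1$.

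**Step 1: two identities.** For $i\in S$, the definitions give
$$I(S,\langle a_i,x\rangle p)=I(S\setminus\{i\},p)-b_i\,I(S,p). \tag{4}$$

For $v\in\mathbb R^d$, apply the divergence theorem to $Q_Sp\,\varphi\,v$ on each chamber, multiply by the value of $u$ there, and sum. The hyperplanes with $i\notin S$ contribute no boundary term, because $Q_S$ vanishes on them. We obtain
$$I(S,\langle v,x\rangle p)=I(S,\partial_vp)+\sum_{i\notin S}\langle a_i,v\rangle\, I(S\cup\{i\},p)+\sum_{i\in S}\langle a_i,v\rangle\, B_i, \tag{5}$$
where
$$B_i=\frac1{\|a_i\|}\int_{\{\ell_i=0\}}[u]_i\,Q_S\,p\,\varphi$$
is a surface integral and $[u]_i\in[-2,2]$ is the jump of $u$.

On $\{\ell_i=0\}$ we have $|b_i|\le\|a_i\|\|x\|$, so $1/\|a_i\|\le1+\|x\|$. If $p$ is a monomial of degree at most $m$, it follows that
$$|B_i|\le2\int_{\{\ell_i=0\}}(1+\|x\|)^{N+m+1}\varphi\le C,$$
uniformly over the hyperplane.

**Step 2: a gap in the singular values.** Let $A_S$ be the matrix with columns $a_i$ for $i\in S$. These matrices have at most $N2^N$ singular values in total. Put
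$$\eta_j=\delta^{(m+1)^{-j}},\qquad 0\le j\le N2^N+1 .$$
Some interval $(\eta_{j-1},\eta_j)$ contains none of the singular values. With $\eta=\eta_j$, this interval is $(\eta^{m+1},\eta)$, and
$$\delta\le\eta^{m+1},\qquad \eta\le\delta^c .$$

Fix $S$ and a unit vector $w$. Let $v$ be the component of $w$ orthogonal to those left singular vectors of $A_S$ whose singular values are at least $\eta$. Then
$$w=v+A_S\lambda,\qquad \|v\|\le1,\qquad\|\lambda\|\le\eta^{-1},\qquad\|A_S^\top v\|\le\eta^{m+1}. \tag{6}$$

**Step 3: raising the degree.** Let $J_s$ be the maximum of $|I(S,p)|$ over all $S$ and all monomials $p$ of degree at most $s$. Since $\deg Q_S\le N$ and $\|Q_S\|_2\le C$, we have $J_0\le C\delta$.

Take $w$ in (6) to be a coordinate vector, and apply (4) and (5) to its two components. This gives
$$J_{s+1}\le C(\eta^{-1}J_s+\eta^{m+1}),\qquad s<m .$$
Hence
$$J_m\le C\eta^{-m}(\delta+\eta^{m+1})\le C\eta\le C\delta^c.$$
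Taking $S=\emptyset$ shows that $\|\Pi_m(uQ)\|_2\le C\delta^c$.

**Step 4: removing $Q$.** Since $\|uQ\|_4\le C$, inequality (3) gives $\|uQ\|_2\le C\delta^c$. Each $\ell_i$ has $L^2$ norm one, so $\mathbb P(|\ell_i|\le t)\le Ct$. Therefore
$$\|u\|_2^2\le Ct+t^{-2N}\|uQ\|_2^2 .$$
Choosing $t$ to be a small power of $\delta$ completes the proof. ∎

### A.3 Proof of Theorem 4.4

We use the Carbery–Wright inequality [19, Theorem 8]. For a log-concave probability measure $\nu$ and a nonzero polynomial $p$ of degree at most $m$, it states that
$$\nu\big(|p|\le t\|p\|_{L^2(\nu)}\big)\le Cm\,t^{1/m}.$$
Choosing $t$ so that the right side equals $\nu(E)/2$ gives, for every measurable set $E$,
$$\int_E|p|\,d\nu\ge\left(\frac{\nu(E)}{Cm}\right)^{m+1}\|p\|_{L^2(\nu)}. \tag{7}$$

We also need the following lemma, which is proved in Appendix A.4.

**Lemma A.1.** *Let $\nu$ be a probability measure on $\mathbb R^d$ with a log-concave density. Let $\ell$ be a nonconstant affine function that is positive $\nu$-almost everywhere, and let $w$ be its median. If $D\ge1$, $\deg q\le D$ and $T\ge CD^2$, then*
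$$\int_{\{\ell\notin[w/T,\,Tw]\}}q^2\,d\nu\le\frac{61dD^2}{T}\int q^2\,d\nu .$$

Linear images of log-concave distributions are log-concave, so we may assume that $d=e$ and $f=f_0$. We may also assume that $\|f\|_2>0$. Let $\rho$ be the covariate distribution, and put $d\mu=|f|\,d\rho$. Let $\chi=1$ on $\{f>0\}$ and $\chi=-1$ elsewhere.

The plan is to find a nonzero real polynomial $q$ of degree at most $D=\lceil CdF\log(2dF)\rceil$ such that
$$\big|\mathbb E[fq^2]\big|\ge\tfrac12\,\mathbb E\big[|f|q^2\big]. \tag{8}$$
Such a polynomial need not match the sign of $f$. It only has to concentrate on a region where the sign is constant.

**Step 1: a pair of random points.** Let $q_1,\dots,q_R$ be a real orthonormal basis in $L^2(\mu)$ of the polynomials of degree at most $D$. Since $\mu$ has a density, $R=\binom{D+d}d$. Put
$$K(x,x')=\sum_iq_i(x)q_i(x'),$$
and draw $(X,X')$ from the probability measure $R^{-1}K(x,x')^2\,d\mu(x)\,d\mu(x')$. The pair is exchangeable, and $X$ has law $R^{-1}\sum_iq_i^2\,d\mu$.

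For a complex function $U$ with $|U|=1$, let $M_U$ be the matrix with entries $\int Uq_iq_j\,d\mu$. Expanding the square gives
$$\frac{\|M_U\|_F^2}{R}=\mathbb E\big[U(X)\overline{U(X')}\big]=1-\tfrac12\,\mathbb E|U(X)-U(X')|^2. \tag{9}$$

**Step 2: crossing one hyperplane at one scale.** For a real affine function $\ell$ and $a>0$, take
$$U=\frac{\ell-\mathrm ia}{\ell+\mathrm ia}.$$
Multiplication by $U$ preserves the $L^2(\mu)$ norm. If $p$ is a complex polynomial of degree at most $D-1$, then $U$ maps $(\ell+\mathrm ia)p$ to $(\ell-\mathrm ia)p$, which again has degree at most $D$.

So $M_U$ is isometric on a subspace of dimension $RD/(D+d)$, and $\|M_U\|_F^2$ is at least this number. By (9),
$$\mathbb E|U(X)-U(X')|^2\le 2d/D .$$

If $\ell(X)=sa$ with $1\le s\le2$, and $\ell(X')=-ta$ with $t\ge0$, then
$$|U(X)-U(X')|^2=\frac{4(s+t)^2}{(1+s^2)(1+t^2)}\ge\frac45 .$$
Markov's inequality now gives
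$$\mathbb P\big(\ell(X)\in[a,2a],\ \ell(X')\le0\big)\le\frac{5d}{2D}. \tag{10}$$

**Step 3: changing sign.** Suppose that $\chi(X)=1$ and $\chi(X')=-1$. Then, almost surely, $X$ lies in some $\mathcal K_j$ of positive measure. Since $X'\notin\mathcal P_j$, one of the defining inequalities $\ell>0$ of $\mathcal P_j$ fails at $X'$. This $\ell$ is nonconstant, and there are at most $F$ such pairs $(j,\ell)$.

Fix a pair. The normalized restriction of $\mu$ to $\mathcal K_j$ is log-concave. Apply Lemma A.1 to this measure and to each $q_i$, with $T=CdFD^2$. By the formula for the law of $X$,
$$\mathbb P\big(X\in\mathcal K_j,\ \ell(X)\notin[w/T,Tw]\big)\le\frac1{8F}.$$

The interval $[w/T,Tw]$ is covered by $\lceil2\log_2T\rceil$ intervals of the form $[a,2a]$. Using (10) and summing over the pairs,
$$\mathbb P\big(\chi(X)=1,\ \chi(X')=-1\big)\le\frac18+\frac{5dF}{2D}\lceil2\log_2T\rceil\le\frac3{16},$$
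provided the constant in $D$ is large enough.

By exchangeability, $\mathbb E[\chi(X)\chi(X')]\ge1/4$. Identity (9) then gives $\|M_\chi\|_F^2\ge R/4$. The real symmetric matrix $M_\chi$ therefore has an eigenvalue of modulus at least $1/2$. The corresponding eigenvector is a polynomial $q$ satisfying (8).

**Step 4: conclusion.** For $m\ge2D$, inequality (8) yields
$$\|\Pi_mf\|_2\,\|q^2\|_2\ge\big|\mathbb E[fq^2]\big|\ge\frac t2\,\mathbb E\big[q^2\mathbf 1_{\{|f|\ge t\}}\big].$$
Applying (7) to $p=q^2$ proves (2).

If $\|f\|_4\le1$ and $\|f\|_2=\epsilon$, the Paley–Zygmund inequality gives $\mathbb P(|f|\ge\epsilon/2)\ge\epsilon^4/2$. Then (2) gives
$$\|\Pi_mf\|_2\ge\epsilon^{4m+5}(Cm)^{-(m+1)},$$
which implies (3). ∎

### A.4 Proof of Lemma A.1

**Upper tail.** The function $s\mapsto\nu(\ell>s)$ is log-concave. It equals $1$ at $0$ and $1/2$ at $w$, so $\nu(\ell>Tw)\le2^{-T}$. By Cauchy–Schwarz and (7) with $E=\mathbb R^d$,
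$$\int_{\{\ell>Tw\}}q^2\,d\nu\le2^{-T/2}(CD)^{2D+1}\int q^2\,d\nu\le\frac1T\int q^2\,d\nu .$$

**Lower tail.** Write the density as $e^{-\phi}$ with $\phi$ convex. For every $x'$,
$$\int e^{-\phi(x)/2-\phi(x')/2}\,dx\le\int e^{-\phi((x+x')/2)}\,dx=2^d .$$
Hence $\int e^{(\phi-\inf\phi)/2}\,d\nu\le2^d$, and so $\nu(\phi>\inf\phi+4d)<1/2$. We can therefore choose a point $x_*$ with
$$\ell(x_*)\ge w,\qquad \phi(x_*)\le\inf\phi+4d .$$

Let $E=\{0<\ell<w/T\}$. For $0\le t\le t_0=1/(4d)$, put $x_t=(1-t)x+tx_*$, and let $E_t$ be the image of $E$ under $x\mapsto x_t$. By convexity, $\phi(x_t)\le\phi(x)+1$. The Jacobian of the map is $(1-t)^d\ge3/4$.

Expanding $t\mapsto q(x_t)$ in Legendre polynomials on $[0,t_0]$ gives
$$q(x)^2\le\frac{(D+1)^2}{t_0}\int_0^{t_0}q(x_t)^2\,dt .$$
Integrating over $E$ and changing variables,
$$\int_Eq^2\,d\nu\le15d(D+1)^2\int_0^{t_0}\int_{E_t}q^2\,d\nu\,dt .$$

On $E_t$ we have $0<\ell-t\ell(x_*)<w/T$. Any given point therefore lies in $E_t$ for a set of $t$ of length at most $1/T$. So the right side is at most $60dD^2T^{-1}\int q^2\,d\nu$. Adding the two tails proves the lemma. ∎

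### A.5 Proof of Corollary 4.5

For a unit vector $v$, the function $u=\partial_vf/2$ satisfies $|u|\le1$. Put $\epsilon_0=\epsilon/(100\sqrt k)$. We choose $\eta\le1$ so that, for every such $u$,
$$\|\Pi_mu\|_2\le\eta\quad\Longrightarrow\quad\|u\|_2\le\epsilon_0. \tag{11}$$
In case (i), Lemma 4.2 allows $\eta=\epsilon^{C_k}$. In case (ii), inequality (3) allows $\eta=(\epsilon_0/(Cm))^{4m+5}$.

**Step 1: estimating $G_m$.** Let $R$ be the number of columns of $W$, so that $d\le R\le(2d)^m$. Write $W=\mathbb E[yZ(x)]$, where $Z$ has columns $x\psi_\omega-\nabla\psi_\omega$.

For vectors $v$ and $w$, the polynomial $v^\top Zw$ has degree at most $m+1$. Rotating $v$ to a coordinate axis and using the Hermite recurrence shows that its $L^2$ norm is at most $\sqrt{m+1}\,\|v\|\|w\|$. Also, $\|y\|_s\le C\sqrt s\,(k+\sigma)$. Hölder's inequality and Gaussian hypercontractivity give, for $s\ge2$,
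$$\|y\,v^\top Zw\|_s\le\kappa_s\|v\|\|w\|,\qquad\kappa_s=(k+\sigma)(Cs)^{(m+2)/2}.$$

Fix a matrix $B$ with $R$ rows and at most $R$ columns, and put $S_i=y_iZ(x_i)B$. With $s=\max(2,\log n)$, the last display implies
$$\|\mathbb ES_iS_i^\top\|\le\kappa_2^2\|B\|_F^2,\qquad\|\mathbb ES_i^\top S_i\|\le\kappa_2^2d\|B\|^2,\qquad\mathbb E\max_{i\le n}\|S_i\|_F^2\le C\kappa_s^2d\|B\|_F^2 .$$

For independent centered $d_1\times d_2$ matrices $Y_i$, the main theorem of [20] gives
$$\mathbb E\Big\|\sum_iY_i\Big\|^2\le C\log^2(d_1+d_2)\Big(\Big\|\sum_i\mathbb EY_iY_i^\top\Big\|+\Big\|\sum_i\mathbb EY_i^\top Y_i\Big\|+\mathbb E\max_i\|Y_i\|^2\Big).$$
Apply this with $Y_i=(S_i-\mathbb ES_i)/n$, and use $n\ge d$. For $E_j=\hat W_j-W$, we obtain
$$\mathbb E\|E_jB\|^2\le\frac\Lambda n\big(\|B\|_F^2+d\|B\|^2\big),\qquad\Lambda=(k+\sigma)^2(C\log n)^{m+4}. \tag{12}$$

We use (12) three times.

- With $B=W^\top$ and $\|W\|_F\le2$, it gives $\mathbb E\|E_jW^\top\|^2\le8\Lambda d/n$.
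- With $B=I$, it gives $\mathbb E\|E_2\|^2\le2\Lambda R/n$.
- With $B=E_2^\top$, conditionally on the second batch, and using $\|E_2\|_F^2\le d\|E_2\|^2$, it gives $\mathbb E\|E_1E_2^\top\|^2\le4\Lambda^2dR/n^2$.

The matrix $\hat G-G_m$ is the symmetric part of $E_1W^\top+WE_2^\top+E_1E_2^\top$. Hence $\|\hat G-G_m\|\le\eta^2$ with probability at least $0.95$ once $n\ge C\Lambda\sqrt{dR}\,\eta^{-4}$. Both sample size conditions imply this inequality.

**Step 2: the list contains a good function.** Work on this event, and put $P=\hat V\hat V^\top$. The matrix $G_m$ has rank at most $d_0$. By Weyl's inequality, every unit vector $v$ with $Pv=0$ satisfies $v^\top G_mv\le2\eta^2$. Then (1) and (11) give $\|\partial_vf\|_2\le2\epsilon_0$.

Since $\mathbb E[\nabla f\nabla f^\top]$ has rank at most $2k$, it follows that
$$\mathbb E\|(I-P)\nabla f\|^2\le8k\epsilon_0^2 .$$
Let $x'$ be an independent copy of $x$, and put $f_{x'}(x)=f(Px+(I-P)x')$. The Gaussian Poincaré inequality gives
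$$\mathbb E_{x'}\|f-f_{x'}\|_2^2\le16k\epsilon_0^2.$$

The function $f_{x'}$ is a DoMA function of $\hat V^\top x$ with slopes of norm at most one. Its intercepts differ from those of $f$ by amounts whose squares have expected sum at most $2k$. By Markov's inequality, some $x'$ gives
$$\|f-f_{x'}\|_2^2\le48k\epsilon_0^2\le(\epsilon/8)^2$$
together with intercepts bounded by $1+\sqrt{6k}\le4k$.

Round its coefficients toward zero onto the grid. Each parameter vector moves by at most $\sqrt{2k}\,\epsilon/(32k)$, so each maximum moves by at most $\sqrt2\,\epsilon/32$ in $L^2$. The list therefore contains a function within $\epsilon/4$ of $f$.

**Step 3: selection.** The list has $L\le(k/\epsilon)^{Ck^2}$ members and is independent of the third batch. For a member $f'$, consider the empirical mean of
$$(y-f')^2-z^2=(f-f')^2+2z(f-f').$$
It has expectation $\|f-f'\|_2^2$ and variance at most $(2k)^C(1+\sigma^2)/n$.

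Both sample size conditions give $n\ge(2k)^C(1+\sigma^2)L\epsilon^{-4}$. By Chebyshev's inequality and a union bound, all these means are within $\epsilon^2/4$ of their expectations with probability at least $0.95$. On that event,
$$\|\hat f-f\|_2^2\le\epsilon^2/16+\epsilon^2/2\le\epsilon^2 .$$

Finally, $d$, $R$ and $L$ are polynomially bounded in $n$, which gives the running time. ∎

### A.6 Proofs of Propositions 5.1 and 5.2

**Proof of Proposition 5.1.** The slopes of each maximum are the signed vectors of an orthonormal basis of $\mathbb R^b$. They are $\sqrt2$-separated, and by symmetry every cell has probability $1/k$.

Index the coordinates by binary vectors, so that $H_{ij}=b^{-1/2}(-1)^{i\cdot j}$. Consider two families of maps that preserve the Gaussian distribution.

- The map $\bar x_i\mapsto\bar x_{i+a}$ translates the index of the largest $|\bar x_i|$ by $a$ and preserves every $|(H\bar x)_j|$.
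- The map $\bar x_i\mapsto(-1)^{a\cdot i}\bar x_i$ translates the index of the largest $|(H\bar x)_j|$ by $a$ and preserves every $|\bar x_i|$.

The pair of maximizing indices is therefore uniform on $b^2$ values. The symmetry $x\mapsto-x$ then shows that an intersection of two cells, one from each maximum, has probability at most $1/(2b^2)=2/k^2$. This is the overlap condition with $k^{-r}=2/k$.

The function $f$ is even, so its odd moments vanish. Invariance under signed permutations makes the second Hermite moment of the first maximum a multiple of the identity on $\mathbb R^b$. The second maximum is an orthogonal transform of the first, so it has the same second moment. Hence $M_2=0$. Finally, $f$ vanishes at the origin and equals $1-b^{-1/2}$ at the first coordinate vector, so it is nonconstant. ∎

**Proof of Proposition 5.2.** Let $f=\max(x_1,x_2)$. We first show that no nonzero polynomial $p$ satisfies $pf\ge0$ everywhere. Write $p=x_2^ap_0$, where $x_2$ does not divide $p_0$, and consider points $(t,0)$ with $p_0(t,0)\ne0$. For $t<0$, the function $f$ changes sign with $x_2$, which forces $a$ to be odd. For $t>0$, it stays positive, which forces $a$ to be even. This is a contradiction.

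Now consider the functionals $p\mapsto\int pf\zeta\,dx$ on polynomials of degree at most $m$, where $\zeta\ge0$ is continuous with compact support. They form a convex cone. By the previous paragraph, this cone lies in no closed halfspace through the origin, so it is the whole dual space.

We can therefore choose $\zeta$ such that $\int pf\,(\varphi+\zeta)\,dx=0$ whenever $\deg p\le m$. After normalization, $\varphi+\zeta$ is a positive density bounded by a multiple of $\varphi$. It has Gaussian tails and uniformly bounded marginal densities. An invertible affine change of variables makes it centered and isotropic, while preserving polynomial degrees and the max-affine form of $f$. ∎
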